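# How Much Information Does Multiple Differencing Recover? An Exact Efficiency Bound for Bernoulli Design Matrices

Claude

*Autonomous unpublished manuscript*

### Abstract

Multiple differencing removes the mean of a design matrix by subtracting randomly paired rows, estimates the signal from the differences, and averages the estimates over $K$ pairings. We determine the best accuracy this scheme can reach when an arbitrary algorithm is run on each pairing. The design has i.i.d. Bernoulli$(\theta)$ elements, and the noise is i.i.d. with a known density, finite Fisher information and an exponential moment. For each $K$ we prove a finite-sample lower bound on the mean squared error for one signal element. A modified debiased LASSO matches its constant asymptotically for $s$-sparse signals of norm at most $n$, when $p\ge n$ and $s\log p=o(n)$. Relative to the undifferenced data with an unknown offset, the efficiency of $K$ pairings is at most $K/(K+1)$, with equality only for Gaussian noise. As $K\to\infty$, the efficiency tends to one for every such noise density if $\theta\neq1/2$. The balanced design $\theta=1/2$ is the exception. There, under further regularity conditions, nothing is lost in the limit if and only if the Kullback–Leibler divergence between translates of the noise density is symmetric. For log-concave noise, the limiting efficiency at $\theta=1/2$ can be arbitrarily close to zero.

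## 1 INTRODUCTION

Consider measurements $\boldsymbol z=\boldsymbol B\boldsymbol x^*+\boldsymbol\eta$ of an $s$-sparse signal $\boldsymbol x^*\in\mathbb R^p$, where $\boldsymbol B$ is an $n\times p$ design matrix and $\boldsymbol\eta$ is noise. The debiased LASSO gives confidence intervals for individual elements $x_j^*$ [Javanmard and Montanari, 2014, van de Geer et al., 2014, Zhang and Zhang, 2014]. Its usual random-design theory concerns zero-mean matrices. This leaves out the binary matrices of pooled testing and single-pixel imaging, where Bernoulli$(1/2)$ elements are a standard choice [Duarte et al., 2008].

**Multiple differencing:** Zantye et al. [2026] remove the mean as follows. Let $n=2m$, and let $\pi$ be a uniformly random permutation of $[n]:=\{1,\dots,n\}$. Form $\boldsymbol A^{(\pi)}$ and $\boldsymbol y^{(\pi)}$ by
$$
\boldsymbol a^{(\pi)}_{i\cdot}:=\boldsymbol b_{\pi(i)\cdot}-\boldsymbol b_{\pi(m+i)\cdot},\qquad y^{(\pi)}_i:=z_{\pi(i)}-z_{\pi(m+i)},\qquad i\in[m].\tag{1}
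$$
Then $\boldsymbol y^{(\pi)}=\boldsymbol A^{(\pi)}\boldsymbol x^*+\boldsymbol\epsilon^{(\pi)}$ is a linear model with $m$ independent zero-mean rows. They compute a debiased LASSO for each of $K$ independent permutations and average the results. For Gaussian noise and $s\log p\ll\sqrt n$, they give a normal approximation for the average. They also show that averaging cannot increase the variance.

**Pairwise differences in regression:** Estimators that minimize a loss summed over all pairs of residuals are classical; see Honoré and Powell [1994]. High-dimensional versions include the rank LASSO [Wang et al., 2020] and convoluted rank regression [Zhou et al., 2024]. Cai et al. [2024] debias the latter and compute its asymptotic variance for a given loss. The effect of using only some pairs with a given kernel is described by the theory of incomplete U-statistics [Blom, 1976]. Closest in aim to our work, Feng et al. [2024] find the best variance within a class of procedures, namely convex M-estimators. We are not aware of a corresponding optimum for procedures based on differences.

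**The information problem:** Taken together, the pairings determine $\boldsymbol z$ up to an additive constant. However, each pairing is processed separately, and the distribution of a difference determines only the modulus of the characteristic function of the noise. How much of the information in the data can averaging restore, if the best possible algorithm is run on each pairing?

In this paper, we answer this question for Bernoulli designs and a known noise density. We define a quantity $I_K$ that plays the role of Fisher information for $K$ pairings. It bounds the accuracy of every base algorithm (Theorem 1), and the bound is asymptotically sharp when $s\log p=o(n)$ (Theorem 2). We then compare $I_K$ with the Fisher information (Theorems 3 and 4) and study it for particular noise models (Theorem 5). The answer depends on whether the design is balanced. An unbalanced design admits an additional correction term, which can only increase the asymptotic variance of each individual estimate but can decrease that of their average.

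## 2 THE INFORMATION IN K PAIRINGS

We make the following assumptions throughout.

* The elements of $\boldsymbol B$ are i.i.d. Bernoulli$(\theta)$, with $\theta\in(0,1)$ fixed and known. We write $v:=\theta(1-\theta)$.
* The elements of $\boldsymbol\eta$ are i.i.d., independent of $\boldsymbol B$, with a known absolutely continuous density $f$ and variance $\sigma^2$. The score $\ell:=-f'/f$ has finite Fisher information $I:=E\,\ell(\eta)^2$, and $Ee^{c|\eta|}<\infty$ for some $c>0$.

Expectations are taken over the design, the noise and the permutations. Differencing ignores a common offset in the measurements. Our benchmark is therefore the Fisher information for $x_j^*$ in $(\boldsymbol B,\boldsymbol z)$ when this offset is unknown, which is $nvI$.

Let $\eta,\eta'$ be independent with density $f$. The difference $D:=\eta-\eta'$ has an even density $f_D$ and an odd score $\ell_D:=-f_D'/f_D$. Define $H:L^2(f_D)\to L^2(f)$ by
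$$(Hu)(t):=E\,u(t-\eta').$$
Norms and inner products of functions of $D$ are taken in $L^2(f_D)$, and those of functions of $\eta$ in $L^2(f)$. For odd $\psi$ and even $\varphi$ in $L^2(f_D)$, put
$$
\begin{gathered}
Q_1:=\|\psi\|^2+(1-2v)\|\varphi\|^2,\qquad Q_\infty:=\|H\psi+(1-2\theta)H\varphi\|^2,\\
Q_K(\psi,\varphi):=\frac1K\,Q_1+\Big(1-\frac1K\Big)Q_\infty .
\end{gathered}\tag{2}
$$
For $K\in\{1,2,\dots,\infty\}$, the *information in $K$ pairings* is
$$
I_K=I_K(\theta):=\sup_{\psi\text{ odd},\ \varphi\text{ even}}\big\{2\langle\psi,\ell_D\rangle-Q_K(\psi,\varphi)\big\}.\tag{3}
$$
By scaling, $I_K$ is the smallest constant for which $\langle\psi,\ell_D\rangle^2\le I_KQ_K(\psi,\varphi)$ always holds. In particular, $I_1=\|\ell_D\|^2$ is the Fisher information of $D$.

### 2.1 A LOWER BOUND FOR EVERY BASE ALGORITHM

A *base algorithm* is any measurable real function $T(\boldsymbol A,\boldsymbol y)$ whose second moment is bounded over the signals under consideration. It may depend on $f,\theta,K,n,p$ and $j$. The associated multiple differencing estimator is
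$$
\bar T_K:=\frac1K\sum_{k=1}^KT\big(\boldsymbol A^{(\pi_k)},\boldsymbol y^{(\pi_k)}\big),\tag{4}
$$
where the $\pi_k$ are i.i.d. uniform permutations, independent of the data. We write $\bar T_\infty$ for the average over all $n!$ permutations. The following result is proved in Appendix S.5.2.

**Theorem 1** *Let $n$ be even, $K\in\{1,2,\dots,\infty\}$, $j\in[p]$, $\boldsymbol x^\circ\in\mathbb R^p$ and $r>0$. For every base algorithm,*
$$
\sup_{\boldsymbol x^*=\boldsymbol x^\circ+t\boldsymbol e_j,\ |t|\le r}E\big(\bar T_K-x_j^*\big)^2\ \ge\ \frac1{nvI_K+10/r^2}.\tag{5}
$$
*If the elements of $\boldsymbol B$ are instead i.i.d. from any distribution with variance $v\in(0,\infty)$ that is symmetric about its mean, then (5) holds with $I_K(1/2)$ in place of $I_K$.* ■

**Remarks on Theorem 1:**

1. The base algorithm need not be unbiased, asymptotically linear or efficiently computable. It may even be given all elements of the signal other than $x_j^*$.
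2. The proof combines the projection method of Hoeffding [1948] with the van Trees argument [Gill and Levit, 1995]. Related projections underlie the Fisher information inequalities of Madiman and Barron [2007].

### 2.2 A DEBIASED LASSO THAT MATCHES THE BOUND

Call $(\psi,\varphi)$ *admissible* if $\psi$ is odd, $\varphi$ is even, both have bounded continuous first and second derivatives, and $E\psi'(D)=1$. Define
$$
G(a,d):=a\,\psi(d)+(a^2-2v)\,\varphi(d).\tag{6}
$$
Split the $m$ rows of $(\boldsymbol A,\boldsymbol y)$ into two folds whose sizes differ by at most one. For each fold $F$, carry out three steps.

1. On the $N'$ rows of the *other* fold, minimize $\frac1{2N'}\sum_i(y_i-\boldsymbol a_{i\cdot}\boldsymbol x)^2+\lambda\|\boldsymbol x\|_1$ with $\lambda=15\sigma\sqrt{\log p/N'}$. Let $\hat{\boldsymbol x}$ be the projection of the minimum-norm solution onto $\{\|\boldsymbol x\|_2\le n\}$.
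2. Apply the usual linear debiasing step:
$$\tilde x_j:=\hat x_j+\frac1{2v|F|}\sum_{i\in F}a_{ij}(y_i-\boldsymbol a_{i\cdot}\hat{\boldsymbol x}).$$
3. Apply a second correction:
$$T_F:=\tilde x_j+\frac1{2v|F|}\sum_{i\in F}G\Big(a_{ij},\ y_i-a_{ij}\tilde x_j-\sum_{l\ne j}a_{il}\hat x_l\Big).$$

The base algorithm returns $T:=\sum_F|F|\,T_F/m$. One-step corrections and sample splitting are standard devices [Bickel, 1975, Schick, 1986, Javanmard and Montanari, 2018]. The ingredient specific to our problem is the even term in (6).

Let $\mathcal X:=\{\boldsymbol x:\|\boldsymbol x\|_0\le s,\ \|\boldsymbol x\|_2\le n\}$. The next theorem is proved in Appendix S.5.3.

**Theorem 2** *Fix $K\in\{1,2,\dots,\infty\}$. Let $n\to\infty$ through even values, with $p\ge n$, $s\ge1$ and $s\log p=o(n)$.*

*(a) For every fixed admissible pair, the above estimator satisfies, uniformly over $\boldsymbol x^*\in\mathcal X$ and $j\in[p]$,*
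$$
nE(\bar T_K-x_j^*)^2\to\frac{Q_K(\psi,\varphi)}v,\qquad \sqrt n\,(\bar T_K-x_j^*)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{Q_K(\psi,\varphi)}v\Big).
$$

*(b) The infimum of $Q_K$ over admissible pairs is $1/I_K$. With the infimum below taken over all base algorithms,*
$$
\lim_{n\to\infty}\ n\,\inf_T\ \sup_{\boldsymbol x^*\in\mathcal X}E(\bar T_K-x_j^*)^2=\frac1{vI_K}.\quad■\tag{7}
$$

**Remarks on Theorem 2:**

1. The interval $\bar T_K\pm\xi_{\alpha/2}\sqrt{Q_K/(nv)}$ has asymptotic coverage $1-\alpha$, where $\xi_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.
2. The linear choice $\psi(d)=d$, $\varphi=0$ is a sample-split analogue of the estimator of Zantye et al. [2026]. It has $Q_K=(1+1/K)\sigma^2$. By Theorem 3 below, this is optimal for Gaussian noise.
3. The function $\varphi$ can only increase $Q_1$, so it is useless for one pairing. It can help after averaging because, for independent design elements $b$ and $b'$,
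$$E\big[(b-b')^2-2v\mid b\big]=(1-2\theta)(b-\theta).\tag{8}$$
Thus the even term becomes a control variate for the odd term, unless $\theta=1/2$.

### 2.3 COMPARISON WITH THE UNDIFFERENCED DATA

By (7), the ratio $I_K/I$ is the best efficiency available with $K$ pairings. The next two theorems are proved in Appendices S.5.4 and S.5.5.

**Theorem 3** *The sequence $I_K$ is non-decreasing and converges to $I_\infty\le I$. For finite $K$,*
$$
\frac{2K}{K+1}\,I_1\le I_K\le\frac K{K+1}\,I,\tag{9}
$$
*and the right inequality is an equality if and only if $f$ is Gaussian. Moreover, for finite $K$,*
$$
I_K(1/2)\le I_K(\theta)\le\big\{1+(K-1)(1-2\theta)^2\big\}\,I_K(1/2).\quad■\tag{10}
$$

To describe the limit, write $f^-(t):=f(-t)$, let $\hat f$ be the characteristic function of $f$, and define
$$
\mathcal V:=\{g\in L^2(f):\ (gf)*f^-\text{ is even}\},\qquad \Lambda(t):=\mathrm{KL}\big(f(\cdot-t)\,\|\,f\big).
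$$

**Theorem 4** *(a) If $\theta\ne1/2$, then $I_\infty=I$.*

*(b) If $\theta=1/2$, then $I_\infty=\min_{g\in\mathcal V}\|\ell-g\|^2$. This equals $I$ if $f$ is symmetric about some point.*

*(c) Suppose that $f>0$, that $\ell$ grows at most polynomially, that $\hat f$ has no real zero, and that $\int f(x-t)^2/f(x)\,dx<\infty$ for every $t$. Then*
$$
I_\infty(1/2)=I\quad\Longleftrightarrow\quad\Lambda(t)=\Lambda(-t)\ \text{ for all }t.\quad■
$$

**Remarks on Theorems 3 and 4:**

1. When $I_\infty(1/2)<I$, the limiting information is discontinuous at $\theta=1/2$. By (10), improving on $I_K(1/2)$ by a fixed factor requires $K$ to be at least of order $(1-2\theta)^{-2}$.
2. The variance factor of a classical pairwise-difference estimator whose loss has derivative $\psi$ is $\|H\psi\|^2/(E\psi'(D))^2$; see, e.g., Cai et al. [2024, Theorem 3.1]. Its infimum over smooth odd $\psi$ is $1/I_\infty(1/2)$. Hence parts (b) and (c) also determine when that family can approach full efficiency.

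## 3 RESULTS FOR SPECIFIC NOISE MODELS

We now apply the theory to four noise models. The proofs are in Appendix S.5.6.

**Theorem 5** *(a) (Gamma noise.) Let $f$ be a gamma density with shape $\kappa>2$. Then $I_\infty(1/2)=I$ if and only if $\kappa\le4$. For $\kappa>4$,*
$$
\frac{I_\infty(1/2)}I\le1-\frac{2(\kappa-4)}{(\kappa-3)(\kappa+2)},\tag{11}
$$
*with equality when $\kappa\le8$.*

*(b) (Background counts with read-out noise.) Let $\eta=P+\tau Z$, where $P$ is Poisson with a fixed positive mean, $Z$ is an independent standard normal variable, and $\tau>0$. Then $I_\infty(1/2)<I$.*

*(c) (Unbounded loss.) Let $\eta=X+U+\tau Z$, with independent $X\sim\mathrm{Exp}(1)$, $U\sim\mathrm{Unif}[-1,1]$ and $Z\sim\mathcal N(0,1)$. For $\tau>0$ the density of $\eta$ is smooth, positive and log-concave. As $\tau\downarrow0$, we have $I\to\infty$ while $I_\infty(1/2)$ stays bounded.*

*(d) (Laplace noise.) If $f(x)=e^{-|x|}/2$, then $I-I_K\asymp K^{-1/4}$ for every $\theta$.* ■

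Table 1: Best efficiency of multiple differencing. All entries follow from Theorems 3–5.

| Noise | $I_\infty/I$ for $\theta=1/2$ | $I_\infty/I$ for $\theta\ne1/2$ |
|---|---|---|
| Gaussian | $1$, with deficit $1/(K+1)$ at finite $K$ | the same |
| Laplace | $1$, with deficit $\asymp K^{-1/4}$ at finite $K$ | the same |
| Gamma, $2<\kappa\le4$ | $1$ | $1$ |
| Gamma, $\kappa=5,\ 6,\ 8$ | $6/7,\ \ 5/6,\ \ 21/25$ | $1$ |
| Poisson plus Gaussian | less than $1$ | $1$ |
| Infimum over log-concave $f$ | $0$ | $1$ |

**Discussion of results:** Part (a) shows that symmetry of the noise is not necessary for full efficiency. It also shows that the loss is not monotone in the skewness, since the most skewed gamma densities lose nothing. Part (d) shows that the number of pairings needed can be much larger than the Gaussian case suggests. Efficiency $1-\varepsilon$ takes order $\varepsilon^{-1}$ pairings for Gaussian noise and order $\varepsilon^{-4}$ for Laplace noise.

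**Choice of the design:** The information $nvI$ in the undifferenced data is largest at $\theta=1/2$. After multiple differencing this can fail. For gamma noise of shape 6, the balanced design has $vI_K\le5I/24\approx0.208\,I$ for every $K$. The design with $\theta=0.4$ has $vI_K\to0.24\,I$, so it is strictly better once $K$ is large.

## 4 CONCLUSION

We have found the asymptotic minimax risk of multiple differencing for Bernoulli designs and a known noise density, for each number of pairings. For Gaussian noise, linear debiasing is optimal, and $K$ pairings cost exactly the factor $1+1/K$. For the other noise densities considered here, a suitable nonlinear correction recovers all the information as $K\to\infty$ whenever the design is unbalanced. For a balanced design, there are log-concave noise densities for which every base algorithm loses nearly all of it.

Our risks and coverage statements average over the random design, and the noise does not depend on the signal. Choosing $(\psi,\varphi)$ from the data and treating signal-dependent noise are left for future work.

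# Appendix

Below, $b,b'$ are independent copies of a design element, independent of $(\eta,\eta')$, and $a:=b-b'$. The letters $c,C$ denote positive constants that may change from line to line.

## S.5 PROOFS OF THEORETICAL RESULTS

We repeatedly use Bessel's inequality in the following form. If $W_1,\dots,W_N$ are independent and $EY^2<\infty$, then
$$
\operatorname{Var}Y\ge\sum_i\operatorname{Var}E[Y\mid W_i].\tag{S.1}
$$

### S.5.1 BASIC LEMMA ON DIFFERENCES

**Lemma SL.1** *(a) $H$ is a contraction, and $\langle u,\ell_D\rangle=\langle Hu,\ell\rangle$. If $u$ has a bounded derivative, both sides equal $Eu'(D)$.*

*(b) If $u$ is odd, or is even with $Eu(D)=0$, then $\|Hu\|^2\le\|u\|^2/2$.*

*(c) For odd $\psi$ and even $\varphi$, we have $Q_\infty\le Q_1$ and $\langle\psi,\ell_D\rangle=\langle H\psi+(1-2\theta)H\varphi,\ell\rangle$. Consequently $0<I_K\le I$.*

*(d) The function $G$ in (6) satisfies $EG(a,D)^2=2vQ_1$ and*
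$$E[G(a,D)\mid b,\eta]=(b-\theta)\{H\psi+(1-2\theta)H\varphi\}(\eta).$$
*The latter variable has second moment $vQ_\infty$.*

**Proof of Lemma SL.1:** (a) We have $Hu(\eta)=E[u(D)\mid\eta]$, so $H$ is a contraction. Differentiating $f_D(d)=\int f(d+t)f(t)\,dt$ gives $\ell_D(D)=E[\ell(\eta)\mid D]$. Hence both inner products equal $E[u(D)\ell(\eta)]$. The last statement is integration by parts.

(b) Here $E[u(D)\mid\eta']=\pm Hu(\eta')$ and $Eu(D)=0$. Apply (S.1).

(c) Put $u=\psi+(1-2\theta)\varphi$. Odd and even functions of $D$ are orthogonal, so
$$\|Hu\|^2\le\|u\|^2=\|\psi\|^2+(1-4v)\|\varphi\|^2\le Q_1.$$
For the same reason, $\langle\psi,\ell_D\rangle=\langle u,\ell_D\rangle=\langle Hu,\ell\rangle$. Thus $\langle\psi,\ell_D\rangle^2\le IQ_\infty\le IQ_K$. Positivity of $I_K$ follows by taking $\psi(d)=d$.

(d) The variables $1$, $a$ and $a^2-2v$ are orthogonal, with second moments $1$, $2v$ and $2v(1-2v)$. Also $E[a\mid b]=b-\theta$ and $E[a^2\mid b]=\theta+(1-2\theta)b$, which gives (8). Both claims follow by independence of the design and the noise. ■

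### S.5.2 PROOF OF THEOREM 1

Let $E_t$ denote expectation under $\boldsymbol x^*=\boldsymbol x^\circ+t\boldsymbol e_j$, and put $\mu(t):=E_t\bar T_K=E_tT$. The density of $\boldsymbol y$ given $\boldsymbol A$ is absolutely continuous in $t$, with score $\sum_{i=1}^ma_{ij}\ell_D(\epsilon_i)$. The second moments of this score and of $T$ are bounded for $|t|\le r$. By Fubini's theorem, $\mu$ is absolutely continuous, and
$$
\mu'(t)=E_t\Big[T\sum_{i=1}^ma_{ij}\ell_D(\epsilon_i)\Big]\quad\text{for almost every }t.\tag{S.2}
$$
Fix such a $t$. We first prove that
$$
\mu'(t)^2\le nvI_K\operatorname{Var}_t\bar T_K.\tag{S.3}
$$

**Step 1: projection onto pairs.** Define
$$
g_i(\alpha,d):=E_t[T\mid a_{ij}=\alpha,\ \epsilon_i=d]-\mu(t),\qquad g(\alpha,d):=\frac12\sum_{i=1}^m\{g_i(\alpha,d)+g_i(-\alpha,-d)\}.
$$
The law of $(a,D)$ and the function $a\ell_D(D)$ are both invariant under a joint change of sign. So (S.2), (S.1) and the Cauchy–Schwarz inequality give
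$$
\mu'(t)=E[g(a,D)\,a\,\ell_D(D)],\qquad \operatorname{Var}_tT\ge\sum_iEg_i(a,D)^2\ge\frac1mEg(a,D)^2.\tag{S.4}
$$

**Step 2: projection onto original rows.** Put $\bar g(b,\eta):=E[g(a,D)\mid b,\eta]$. Under a uniform permutation, row $l$ occupies each of the $n$ positions with probability $1/n$. Condition on $(b_{lj},\eta_l)$ and on this position. By independence of the rows and columns, the conditional mean of $T-\mu(t)$ is the expectation over $(b',\eta')$ of

* $g_i(b_{lj}-b',\,\eta_l-\eta')$, if the position is $i\le m$;
* $g_i(b'-b_{lj},\,\eta'-\eta_l)$, if the position is $m+i$.

Averaging over positions gives $E_t[\bar T_\infty\mid b_{lj},\eta_l]-\mu(t)=(2/n)\,\bar g(b_{lj},\eta_l)$. Hence (S.1) gives $\operatorname{Var}_t\bar T_\infty\ge(4/n)E\bar g^2$.

Given the data, the summands in (4) are i.i.d. with mean $\bar T_\infty$. Therefore
$$
n\operatorname{Var}_t\bar T_K=\frac nK\operatorname{Var}_tT+n\Big(1-\frac1K\Big)\operatorname{Var}_t\bar T_\infty\ \ge\ \frac2KEg^2+4\Big(1-\frac1K\Big)E\bar g^2.\tag{S.5}
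$$

**Step 3: reduction to $(\psi,\varphi)$.** Since $a\in\{-1,0,1\}$, there is a unique expansion
$$g(a,d)=a\psi(d)+(a^2-2v)\varphi(d)+\chi(d).$$
Since $g(-a,-d)=g(a,d)$, the function $\psi$ is odd and $\varphi,\chi$ are even. The term $\chi(D)$ is orthogonal to the rest of $g$, and $H\chi(\eta)$ is orthogonal to the rest of $\bar g$. Lemma SL.1(d) gives
$$Eg^2\ge2vQ_1,\qquad E\bar g^2\ge vQ_\infty.$$
Thus $n\operatorname{Var}_t\bar T_K\ge4vQ_K(\psi,\varphi)$, while (S.4) gives $\mu'(t)=2v\langle\psi,\ell_D\rangle$. The definition of $I_K$ now yields (S.3).

For a design distribution that is symmetric about its mean $\theta$, only this step changes. Define the odd function $\psi(d):=E[a\,g(a,d)]/(2v)$. Then $\mu'(t)=2v\langle\psi,\ell_D\rangle$ and $Eg^2\ge2v\|\psi\|^2$. The map $(b,b')\mapsto(2\theta-b',2\theta-b)$ preserves both the law of $(b,b')$ and the value of $a$, so $E[b-\theta\mid a]=a/2$. It follows that $E[(b-\theta)\bar g\mid\eta]=vH\psi(\eta)$, and so $E\bar g^2\ge v\|H\psi\|^2$. This gives (S.3) with $I_K(1/2)$.

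**Step 4: accounting for bias.** Let $q(t)=\frac{15}{16r}(1-t^2/r^2)^2$ on $[-r,r]$. This is a density with $q(\pm r)=0$ and $\int q'^2/q=10/r^2$. Let $\beta(t):=\mu(t)-x_j^\circ-t$ be the bias. Integration by parts, (S.3) and Cauchy–Schwarz give
$$
\begin{aligned}
1=\int\mu'q+\int\beta q'
&\le\Big(nvI_K\int\operatorname{Var}_t(\bar T_K)\,q\Big)^{1/2}+\Big(\frac{10}{r^2}\int\beta^2q\Big)^{1/2}\\
&\le\Big(nvI_K+\frac{10}{r^2}\Big)^{1/2}\Big(\int E_t(\bar T_K-x_j^*)^2\,q\Big)^{1/2}.
\end{aligned}
$$
This proves (5). ■

### S.5.3 PROOF OF THEOREM 2

All bounds below are uniform over $\boldsymbol x^*\in\mathcal X$ and $j\in[p]$. Fix a fold $F$, write $N=|F|$, and put $\boldsymbol h:=\boldsymbol x^*-\hat{\boldsymbol x}$. The vector $\boldsymbol h$ is independent of the rows in $F$.

**Step 1: the LASSO.** In this step, $\boldsymbol A$ and $\boldsymbol\epsilon$ refer to the other fold. The elements of $\boldsymbol A$ are i.i.d., bounded by one, with mean zero and variance $2v$. We use two standard results.

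* If $N'\ge Cs\log p$, then with probability at least $1-2e^{-cN'}$ we have $\|\boldsymbol A\boldsymbol u\|_2^2\ge cN'\|\boldsymbol u\|_2^2$ whenever $\|\boldsymbol u_{S^c}\|_1\le3\|\boldsymbol u_S\|_1$ for some $|S|\le s$ [Rudelson and Zhou, 2013].
* On this event, if also $\lambda\ge2\|\boldsymbol A^\top\boldsymbol\epsilon\|_\infty/N'$, the LASSO has $\ell_2$ error at most $C\lambda\sqrt s$ [Bickel et al., 2009].

The noise has moments of all orders, so $\|\boldsymbol\epsilon\|_2^2\le4\sigma^2N'$ with probability $1-O(n^{-6})$. Given such an $\boldsymbol\epsilon$, Hoeffding's inequality shows that the condition on $\lambda$ fails with probability at most $2p\exp\{-N'\lambda^2/(32\sigma^2)\}\le2p^{-6}$. The projection does not increase the error, and it ensures that $\|\boldsymbol h\|_2\le2n$ always. Hence
$$
E\|\boldsymbol h\|_2^4\le C(s\log p/n)^2+O(n^{-2})\to0.\tag{S.6}
$$

**Step 2: the two corrections.** Put $\delta:=x_j^*-\tilde x_j$. Given $\boldsymbol h$, the variable $-\delta$ is the average of the $N$ i.i.d. variables $a_{ij}(\epsilon_i+\boldsymbol a_{i\cdot}\boldsymbol h)/(2v)-h_j$. These have mean zero and fourth moment at most $C(1+\|\boldsymbol h\|_2^4)$. Thus $E\delta^4\le Cn^{-2}$.

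Let $w_i:=\sum_{l\ne j}a_{il}h_l$. The residual used in $T_F$ is $\epsilon_i+w_i+a_{ij}\delta$. Taylor's theorem gives
$$
T_F-x_j^*=\frac1{2vN}\sum_{i\in F}G(a_{ij},\epsilon_i)+R_1+\delta R_2+R_3,
$$
where $|R_3|\le C\delta^2$ and
$$
\begin{aligned}
R_1&:=\frac1{2vN}\sum_{i\in F}\{G(a_{ij},\epsilon_i+w_i)-G(a_{ij},\epsilon_i)\},\\
R_2&:=\frac1{2vN}\sum_{i\in F}a_{ij}\,\partial_dG(a_{ij},\epsilon_i+w_i)-1 .
\end{aligned}
$$
We have $EG(a,d)=0$ for each fixed $d$. Given $\boldsymbol h$, the variable $a_{ij}$ is independent of $(\epsilon_i,w_i)$. So the summands of $R_1$ are conditionally i.i.d., with mean zero and variance at most $C\|\boldsymbol h\|_2^2$. By (S.6), $ER_1^2=o(1/n)$.

Next, $E[a\,\partial_dG(a,D)]=2vE\psi'(D)=2v$, and $\partial_dG$ is bounded and Lipschitz in $d$. Hence $R_2$ is bounded, and $E|R_2|\le C(N^{-1/2}+E\|\boldsymbol h\|_2)\to0$. It follows that
$$E(\delta R_2)^2\le(E\delta^4\,ER_2^4)^{1/2}=o(1/n).$$
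Finally, $ER_3^2=O(n^{-2})$.

Combining the folds, $T-x_j^*$ equals $(vn)^{-1}\sum_{i=1}^mG(a_{ij},\epsilon_i)$ plus a remainder with second moment $o(1/n)$. By Jensen's inequality, the remainder obeys the same bound after averaging over permutations.

**Step 3: the leading term.** Let $W_l:=(b_{lj},\eta_l)$ and $\gamma(W_l):=E[G(W_l-W_{l'})\mid W_l]$ for $l'\ne l$. The kernel $G(W_l-W_{l'})$ is symmetric and has mean zero. Write
$$G(W_l-W_{l'})=\gamma(W_l)+\gamma(W_{l'})+\Gamma_{\{l,l'\}}.$$
The variables $\gamma(W_l)$ and $\Gamma_e$, over distinct rows $l$ and distinct pairs $e$, are mutually uncorrelated. By Lemma SL.1(d), $E\gamma^2=vQ_\infty$ and $E\Gamma_e^2=2v(Q_1-Q_\infty)$.

Let $K$ be finite, and let $M_k$ be the set of pairs formed by $\pi_k$. The leading term of $\bar T_K-x_j^*$ is
$$
L=\frac1{vn}\Big\{\sum_{l=1}^n\gamma(W_l)+\frac1K\sum_{k=1}^K\sum_{e\in M_k}\Gamma_e\Big\}.
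$$
With $J:=\sum_{k\ne k'}|M_k\cap M_{k'}|$, we obtain
$$
nE[L^2\mid\pi_1,\dots,\pi_K]=\frac1v\Big\{Q_K+\frac{J}{K^2m}(Q_1-Q_\infty)\Big\}.\tag{S.7}
$$
Since $EJ=K(K-1)m/(n-1)$, this converges to $Q_K/v$ in $L^1$. This gives the limit of the mean squared error.

For normality we use the following bound [Ross, 2011, Sec. 3.2]. Suppose that centered variables $Y_i$ have dependency neighborhoods of size at most $d_0$, and that their sum has variance $V$. Then the standardized sum is within Wasserstein distance
$$Cd_0^2V^{-3/2}\sum_iE|Y_i|^3+Cd_0^{3/2}V^{-1}\Big(\sum_iEY_i^4\Big)^{1/2}$$
of $\mathcal N(0,1)$. Given the permutations, $vnKL$ is a sum of $Km$ kernel values with bounded fourth moments and $d_0\le2K$. Its variance is at least $cn$, by (S.7) and $Q_K\ge1/I$. The distance is therefore $O(n^{-1/2})$. Together with (S.7), this proves (a) for finite $K$.

For $K=\infty$, the second sum in $L$ is replaced by $(n-1)^{-1}\sum_e\Gamma_e$, taken over all pairs. This has bounded variance, so (a) follows from the ordinary central limit theorem.

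**Step 4: part (b).** Smooth compactly supported odd and even functions are dense in the odd and even parts of $L^2(f_D)$. Both $Q_K$ and $\langle\psi,\ell_D\rangle$ are continuous on these spaces. By Lemma SL.1(a) and rescaling, the infimum of $Q_K$ over admissible pairs is $1/I_K$. Part (a) then gives the upper bound in (7). Theorem 1 with $\boldsymbol x^\circ=\boldsymbol 0$ and $r=1$ gives the lower bound. ■

### S.5.4 PROOF OF THEOREM 3

By Lemma SL.1(c), $Q_K$ decreases to $Q_\infty$ for each $(\psi,\varphi)$. Interchanging two suprema in (3) gives $I_K\uparrow I_\infty\le I$.

Take $\psi=\ell_D$ and $\varphi=0$. Lemma SL.1(b) gives $Q_K\le\frac{K+1}{2K}I_1$, which proves the left inequality in (9).

If $\langle\psi,\ell_D\rangle=1$, then $Q_1\ge1/I_1$ and $Q_\infty\ge1/I$. Therefore
$$
\frac1{I_K}\ge\frac1{KI_1}+\Big(1-\frac1K\Big)\frac1I .
$$
Stam's inequality, applied to $\eta$ and $-\eta'$, states that $1/I_1\ge2/I$, with equality exactly for Gaussian $f$ [Stam, 1959, Blachman, 1965]. This proves the right inequality in (9), and shows that it is strict for non-Gaussian $f$. For Gaussian $f$, the two ends of (9) coincide.

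The left inequality in (10) follows by taking $\varphi=0$. For the right inequality we may assume $E\varphi(D)=0$, since centering $\varphi$ increases neither $Q_1$ nor $Q_\infty$. Lemma SL.1(b) and $1-2v\ge1/2$ give
$$\|H\psi\|\le Q_\infty^{1/2}+|1-2\theta|\,(1-2v)^{1/2}\|\varphi\|.$$
By Cauchy–Schwarz,
$$
\Big(1-\frac1K\Big)\|H\psi\|^2\le\big\{1+(K-1)(1-2\theta)^2\big\}\Big\{\Big(1-\frac1K\Big)Q_\infty+\frac{1-2v}K\|\varphi\|^2\Big\}.
$$
Adding $\|\psi\|^2/K$ shows that $Q_K(\psi,0)\le\{1+(K-1)(1-2\theta)^2\}\,Q_K(\psi,\varphi)$. Since $\langle\psi,\ell_D\rangle^2\le I_K(1/2)\,Q_K(\psi,0)$, the result follows. ■

### S.5.5 PROOF OF THEOREM 4

By (3) and Lemma SL.1(c), $I_\infty$ is the squared norm of the projection of $\ell$ onto the closure of
$$\mathcal R:=\{H\psi+(1-2\theta)H\varphi:\ \psi\text{ odd},\ \varphi\text{ even}\}.$$
For $g\in L^2(f)$ and $u\in L^2(f_D)$,
$$
\langle g,Hu\rangle=\int u(d)\,\{(gf)*f^-\}(d)\,\mathrm dd.\tag{S.8}
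$$
The exponential moment makes $\hat f$ analytic near the real line, so its real zeros are isolated.

**Part (a):** If $\theta\ne1/2$, then $\mathcal R$ is the whole range of $H$. If $g\perp\mathcal R$, then (S.8) gives $(gf)*f^-=0$. Thus $\widehat{gf}$ vanishes off a discrete set, and hence $g=0$. So $\mathcal R$ is dense and $I_\infty=I$.

**Part (b):** If $\theta=1/2$, then (S.8) shows that $\mathcal R^\perp=\mathcal V$. This gives the formula for $I_\infty$.

If $f$ is symmetric, we may translate it to be even, which changes neither $I$ nor $I_\infty$. For $g\in\mathcal V$, both $\hat f$ and $\widehat{gf}\,\hat f$ are real. So $\widehat{gf}$ is real and $g$ is even. Since $\ell$ is odd, $\ell\perp\mathcal V$ and $I_\infty=I$.

**Part (c):** Let $M(t):=\int\ell(x)f(x-t)\,dx$. Since $\ell$ grows at most polynomially and $f$ has all moments, $M$ is continuous and grows at most polynomially. Moreover,
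$$\Lambda(t)=E[\log f(\eta)-\log f(\eta+t)]=\int_0^tM(u)\,du.$$
So $\Lambda$ is even exactly when $M$ is odd. By (b), it remains to show that $M$ is odd exactly when $\ell\perp\mathcal V$.

Suppose that $\ell\perp\mathcal V$. The function $g_t:=\{f(\cdot-t)+f(\cdot+t)\}/f$ lies in $L^2(f)$ by assumption. Also $(g_tf)*f^-=f_D(\cdot-t)+f_D(\cdot+t)$ is even, so $g_t\in\mathcal V$. Hence $0=\langle\ell,g_t\rangle=M(t)+M(-t)$.

Conversely, suppose that $M$ is odd, and let $g\in\mathcal V$. By Cauchy–Schwarz, $gf$ has all absolute moments. Therefore
$$\varrho:=\widehat{gf}/\hat f=\widehat{gf}\,\overline{\hat f}\big/|\hat f|^2$$
is smooth. It is real and even because $g\in\mathcal V$.

Choose an even real Schwartz function $k$ with $\int k=1$ and compactly supported Fourier transform, and put $k_\delta(x):=k(x/\delta)/\delta$. Then $\varrho\,\hat k_\delta$ is the Fourier transform of an even real Schwartz function $\nu_\delta$, and $(gf)*k_\delta=f*\nu_\delta$. By Fubini's theorem,
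$$
\int\ell\cdot\{(gf)*k_\delta\}=\int M\,\nu_\delta=0 .
$$
As $\delta\to0$, we have $(gf)*k_\delta\to gf$ in every polynomially weighted $L^1$ space. Hence $\langle\ell,g\rangle=0$. ■

### S.5.6 PROOF OF THEOREM 5

**Part (a):** The ratio $I_\infty/I$ is scale invariant, so take $f(x)=x^{\kappa-1}e^{-x}/\Gamma(\kappa)$ for $x>0$. We claim that
$$
\mathcal V=\operatorname{span}\{f^{(2i)}/f:\ 0\le4i<\kappa\}.\tag{S.9}
$$
These are the even-order members of the family of functions used by Bhattacharyya [1946].

For an integer $0\le r<\kappa$, the derivative $f^{(r)}$ is integrable and has Laplace transform $\zeta^r(1+\zeta)^{-\kappa}$. The ratio $f^{(r)}/f$ is a polynomial of exact degree $r$ in $1/x$. Such a polynomial belongs to $L^2(f)$ exactly when $2r<\kappa$. Since $f^{(2i)}*f^-=f_D^{(2i)}$ is even, the right side of (S.9) is contained in $\mathcal V$.

Now let $g\in\mathcal V$, and put
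$$\Pi(\zeta):=(1+\zeta)^\kappa\int_0^\infty e^{-\zeta x}g(x)f(x)\,dx .$$
By Cauchy–Schwarz, $\Pi$ is analytic on $\operatorname{Re}\zeta>-1/2$. It satisfies $|\Pi(\zeta)|\le C(1+|\zeta|)^\kappa$ on $\operatorname{Re}\zeta\ge0$.

On the imaginary axis, the two-sided Laplace transform of $(gf)*f^-$ is $\Pi(\zeta)(1-\zeta^2)^{-\kappa}$. Evenness therefore gives $\Pi(\zeta)=\Pi(-\zeta)$ on that axis, and hence on the strip $|\operatorname{Re}\zeta|<1/2$. So $\Pi$ extends to an even entire function of polynomial growth, which must be an even polynomial. Its degree is less than $\kappa$ by the Riemann–Lebesgue lemma. Thus $gf$ is a linear combination of the $f^{(2i)}$ with $2i<\kappa$. Square integrability of $g$ forces $4i<\kappa$ for the highest term. This proves (S.9).

If $\kappa\le4$, then $\mathcal V$ consists of the constants, which are orthogonal to $\ell$. So $I_\infty(1/2)=I$.

If $\kappa>4$, then $g_2:=f''/f$ lies in $\mathcal V$. We have
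$$\ell(x)=1-\frac{\kappa-1}x,\qquad g_2(x)=1-\frac{2(\kappa-1)}x+\frac{(\kappa-1)(\kappa-2)}{x^2}.$$
Using $E\eta^{-r}=1/\{(\kappa-1)\cdots(\kappa-r)\}$, we find that both functions have mean zero, and
$$
I=\frac1{\kappa-2},\qquad\langle\ell,g_2\rangle=\frac{-2}{(\kappa-2)(\kappa-3)},\qquad\|g_2\|^2=\frac{2(\kappa+2)}{(\kappa-2)(\kappa-3)(\kappa-4)}.
$$
Theorem 4(b) gives $I_\infty(1/2)\le I-\langle\ell,g_2\rangle^2/\|g_2\|^2$, which is (11). For $\kappa\le8$ we have $\mathcal V=\operatorname{span}\{1,g_2\}$, so equality holds.

**Part (b):** We check the conditions of Theorem 4(c). Clearly $f>0$, and $\hat f$ has no zero. Joint convexity of $(u,w)\mapsto u^2/w$ gives $\int f(x-t)^2/f(x)\,dx\le e^{t^2/\tau^2}$. Next, $\ell(x)=E[Z\mid\eta=x]/\tau$, and
$$E[e^{Z^2/2}\mid\eta=x]=C/f(x)\le C'e^{x^2/(2\tau^2)},$$
where the last step keeps only the term $P=0$ in $f$. Jensen's inequality gives $|\ell(x)|\le C(1+|x|)$.

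Write $x_\pm:=\max(\pm x,0)$. Since $P\ge0$, we have $-\log f(x)\ge x_-^2/(2\tau^2)-C$. Keeping only the term $P=\lceil x_+\rceil$ gives
$$-\log f(x)\le C\{1+x_+\log(2+x_+)+x_-^2\}.$$
Thus, as $t\to+\infty$, we have $\Lambda(-t)\ge ct^2$ while $\Lambda(t)=O(t\log t)$. So $\Lambda$ is not even, and $I_\infty(1/2)<I$.

**Part (c):** The Gaussian component makes $f$ smooth and positive, and convolution preserves log-concavity. Let $0<\tau\le1$. Let $k$ be the density of $V:=U+\tau Z$, and put $q:=k*\frac12e^{-|\cdot|}$. Both $k$ and $q$ are even, and
$$f=q-q',\qquad k=q-q''.$$
Let $\psi$ be smooth, odd and compactly supported, and put $u:=\psi*q$. Then $u$ is odd and $H\psi=u-u'$. All these functions and their derivatives decay exponentially. Discarding odd integrands and integrating by parts, we get
$$
\begin{aligned}
\|H\psi\|^2&=\int(u-u')^2(q-q')=\int\{(u^2+u'^2)q+2uu'q'\}=\int u'^2q+\int u^2k,\\
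\langle H\psi,\ell\rangle&=\int(u'-u'')(q-q')=\int(u'q+u''q')=\int u'k .
\end{aligned}
$$
By Cauchy–Schwarz and the density of such $\psi$, it follows that $I_\infty(1/2)\le\int k^2/q$. Now $k\le1/2$ and $q(x)\ge\frac12e^{-|x|}Ee^{-|V|}$. Therefore
$$
I_\infty(1/2)\le\frac{Ee^{|V|}}{Ee^{-|V|}}\le C\qquad\text{for all }0<\tau\le1 .
$$

As $\tau\to0$, the noise converges in law to $X+U$, whose density on $[-1,1]$ is $\frac12(1-e^{-(x+1)})$. This density vanishes linearly at $-1$, so its Fisher information is infinite. Fisher information is the supremum of $E\{2g'(\eta)-g(\eta)^2\}$ over smooth compactly supported $g$. It is therefore lower semicontinuous under convergence in law, and so $I\to\infty$.

**Part (d):** Since $f$ is even, $H\psi$ is odd and $H\varphi$ is even. They are orthogonal, so $\varphi=0$ is optimal in (3). Thus
$$
I-I_K=\inf_{\psi\text{ odd}}\Big\{\|\ell-H\psi\|^2+\frac1K\big(\|\psi\|^2-\|H\psi\|^2\big)\Big\}.
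$$
Put $\delta:=K^{-1/4}$. By Lemma SL.1(b), the right side is within a factor of two of
$$\Delta:=\inf_{\psi\text{ odd}}\{\|\ell-H\psi\|^2+\delta^4\|\psi\|^2\}.$$
Here $\ell(x)=\operatorname{sign}(x)$, and $g=H\psi$ satisfies $g-g''=\psi$.

For the upper bound, take $g(x)=\tanh(x/\delta)$ and $\psi=g-g''$. Then $H\psi=g$, $\|\ell-g\|^2\le C\delta$ and $\|\psi\|^2\le C\delta^{-3}$. So $\Delta\le C\delta$.

For the lower bound, it suffices to consider smooth compactly supported $\psi$. Fix a smooth function $\omega$ supported in $(-1,1)$ with $\omega'(0)=-1/2$. With $g=H\psi$, two integrations by parts give
$$
\delta=\int\omega''(x/\delta)\,\ell(x)\,dx=\int\omega''(x/\delta)\,(\ell-g)\,dx+\delta^2\int\omega(x/\delta)\,(g-\psi)\,dx .
$$
Both $f$ and $f_D$ are bounded below on $[-1,1]$, and $\|g\|\le\|\psi\|$. By Cauchy–Schwarz,
$$\delta\le C\delta^{1/2}\big(\|\ell-g\|+\delta^2\|\psi\|\big).$$
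Hence $\Delta\ge c\delta$, which completes the proof. ■
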